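# Integration of multivalued operators from cycles of bounded length

Claude

*Autonomous unpublished manuscript*

**Abstract** Rockafellar's theorem integrates an operator which satisfies the cyclic monotonicity inequality for cycles of every length. We determine how much of it survives, in the uniform norm, when only cycles of $k$ points are tested. A $k$-cyclically monotone operator on the Euclidean space $\mathbb R^n$, with convex domain and values in the unit ball, lies at every point of its domain within $21\sqrt n/k$ of the subdifferential of a single convex function. For $n\ge2$ the worst distance in this class has exact order $\min\{1,\sqrt n/k\}$. In every infinite dimensional Banach space it stays above an absolute constant for all $k$. The potential is obtained from a degenerate elliptic equation, which comes from applying the backward heat flow to a characteristic polynomial.

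**Key words** Integration, subdifferential, $k$-cyclically monotone operator, hyperbolic polynomial, viscosity solution.

**AMS Subject Classification** *Primary* 47H05; 49J52; *Secondary* 26C10; 35J60.

## 1 Introduction

To integrate a multivalued operator is to find a function whose subdifferential contains it. Rockafellar [14] proved that a convex potential exists exactly when

$$\sum_{i=1}^{k}\langle x_i^*,x_{i+1}-x_i\rangle\le0\qquad(x_i^*\in T(x_i),\ x_{k+1}=x_1)\tag{1}$$

holds for every $k$. Following Janin [12], Daniilidis, Georgiev and Penot [7] relaxed the right-hand side to $\varepsilon\sum_i\|x_{i+1}-x_i\|$, for cycles which closely follow a polygon. They characterized in this way the subdifferentials of subsmooth functions. Their error term is also what (1) acquires when a convex subdifferential is perturbed by at most $\varepsilon$ at each point. This suggests measuring the failure of integrability in the uniform norm.

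Both theories use cycles with arbitrarily many points. An operator satisfying (1) for one value of $k$ is called *$k$-cyclically monotone*. Asplund [1] observed that no finite $k$ suffices for integration: the plane rotation by $\pi/k$ is a counterexample. Representations and extensions of such operators are studied in [2], [4] and [9]; see also the survey [8]. For maps with finite range and convex domain, Saks and Yu [16] showed that $k=2$ already suffices.

We ask whether a $k$-cyclically monotone operator must be uniformly close to a convex subdifferential when $k$ is large. Closeness of the graphs would be much weaker. A uniform estimate forces the potential to reproduce every large jump of the operator at exactly the same place.

For operators with convex domain and values in the dual unit ball we prove the following.

- In the Euclidean space $\mathbb R^n$, $n\ge2$, the worst uniform distance to a convex subdifferential is comparable to $\min\{1,\sqrt n/k\}$, with absolute constants. Thus the number of points needed for accuracy $\varepsilon$ is of order $\sqrt n/\varepsilon$ when $\varepsilon$ is small.
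- When $k$ exceeds a fixed multiple of $\sqrt n$, the correction can itself be taken monotone.
- In an infinite dimensional Banach space the worst distance does not tend to zero as $k\to\infty$.

We know of no earlier uniform estimate by convex subdifferentials under (1) with $k$ fixed.

The proof of the upper bound does not take suprema along chains. We look for a convex $f$ such that $\partial f-T$ is monotone. The Jacobian of this field is not symmetric, but its eigenvalues, computed relative to a suitable Hessian, lie in a strip. By a theorem of de Bruijn [5], the backward heat flow makes the roots of its characteristic polynomial real. By Gårding's theorem [10], the least root is then a concave elliptic operator. The polynomial remains a null Lagrangian, and this bounds $\partial f-T$ in terms of the largest zero of a Hermite polynomial.

Several ingredients have precedents elsewhere. Roots of hyperbolic polynomials are used as elliptic operators by Harvey and Lawson [11]. The control of roots through differential operators acting on characteristic polynomials is central to the work of Marcus, Spielman and Srivastava [13]. Step 2 of Theorem 6 follows the pattern of the comparison principle of Bedford and Taylor [3].

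**Notation** For $T:X\rightrightarrows X^*$ we put $\|T\|=\sup\{\|x^*\|:x^*\in T(x),\ x\in X\}$. The Euclidean norm is $|\cdot|$, and $B_R$ is the open ball of radius $R$ about $0$. The symmetric and skew parts of a matrix $A$ are $A^s$ and $A^a$. If $W$ is skew and $\Psi\ge0$ is symmetric, $W\prec\Psi$ means

$$2\langle Wu,v\rangle\le\langle\Psi u,u\rangle+\langle\Psi v,v\rangle\quad\text{for all }u,v.$$

For $\Psi>0$ this says that $\|\Psi^{-1/2}W\Psi^{-1/2}\|\le1$. Smooth means $C^\infty$.

## 2 Preliminaries

The *integration defect* of an operator $T$ on a Banach space $X$ is

$$d(T)=\inf_f\ \sup\{\operatorname{dist}(x^*,\partial f(x)):x^*\in T(x)\},$$

where $f$ runs over the proper lower semicontinuous convex functions and the distance to $\empt␣$ is $+\infty$. We denote by $\Delta(X,k)$ the supremum of $d(T)$ over the $k$-cyclically monotone operators with nonempty convex domain and $\|T\|\le1$. For Euclidean $\mathbb R^n$ we write $\Delta(n,k)$. The choice $f=0$ gives $\Delta(X,k)\le1$.

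We use standard facts on monotone operators in $\mathbb R^n$ from [15, Chapter 12]. An everywhere defined monotone operator is single-valued almost everywhere. A uniformly bounded sequence of maximal monotone operators has a subsequence converging graphically to an everywhere defined maximal monotone operator.

**Operators which are $k$-cyclically monotone** For $\kappa>0$ consider the convex cone of matrices

$$\mathcal C_\kappa=\{A:A^s\ge0,\ A^a\prec\kappa A^s\}.$$

The first lemma is Asplund's computation [1].

**Lemma 1** *If $k\ge3$ and $b:\mathbb R^n\to\mathbb R^n$ is smooth and $k$-cyclically monotone, then $Db(x)\in\mathcal C_{\tan(\pi/k)}$ for all $x$.*

**Proof** Shrinking cycles to $x$ shows that $A=Db(x)$ satisfies (1). Put $\vartheta=2\pi/k$ and $x_j=u\cos j\vartheta+v\sin j\vartheta$. Then (1) reads

$$2\sin\vartheta\,\langle A^au,v\rangle\le(1-\cos\vartheta)\big(\langle A^su,u\rangle+\langle A^sv,v\rangle\big).\qquad\square$$

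**Lemma 2** *Let $T:X\rightrightarrows X^*$ be $k$-cyclically monotone with $\|T\|<M$. Suppose that its domain is a nonempty convex subset $C$ of a finite dimensional subspace. Then $T$ has an everywhere defined $k$-cyclically monotone extension $\widetilde T$ with $\|\widetilde T\|\le M$.*

**Proof** Close the graph of $T$ for the norm$\times$weak$^*$ topology, and then take weak$^*$ closed convex hulls of the values. The resulting operator $\overline T$ on $\overline C$ is upper semicontinuous, with nonempty weak$^*$ compact convex values. It has the same bound as $T$ and still satisfies (1).

Let $\widetilde T(x)$ consist of those $x^*$ for which there are $e\in\overline C$ and $t^*\in\overline T(e)$ with

$$x^*\in M\,\partial\|\cdot\|(x-e),\qquad\langle t^*-x^*,e'-e\rangle\ge0\quad\text{for all }e'\in\overline C.\tag{2}$$

Taking $e=x$ shows that $\widetilde T$ extends $T$. For a cycle of $k$ points,

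$$\sum_i\langle x_i^*,x_{i+1}-x_i\rangle\le\sum_i\langle x_i^*,(x_{i+1}-e_{i+1})-(x_i-e_i)\rangle+\sum_i\langle t_i^*,e_{i+1}-e_i\rangle\le0.$$

Finally fix $x\in X$ and $e_0\in C$. Kakutani's theorem solves the variational inequality (2) on the compact convex set $\{e\in\overline C:\|e-e_0\|\le r\}$. Testing with $e'=e_0$ gives

$$(M-\|T\|)\|e-e_0\|\le2M\|x-e_0\|.$$

For large $r$ the added constraint is therefore inactive, and (2) holds on all of $\overline C$. $\square$

**A corrected least eigenvalue** The operator $\mathcal H=\exp(-\frac12\partial_z^2)$ acts injectively on polynomials and preserves the leading term. It maps $z^n$ to the monic Hermite polynomial $He_n$. The zeros of $He_n$ are real and symmetric about $0$, and we denote the largest by $\zeta_n$. They are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt{n-1}$. Hence

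$$\zeta_2=1,\qquad\zeta_n\le2\sqrt n.$$

We need two classical theorems.

*De Bruijn* [5]. If the roots of a real polynomial $P$ lie in $|\operatorname{Im}z|\le\tau$, then $\exp(-\frac12\tau^2\partial_z^2)P$ has only real roots.

*Gårding* [10]. Let $F$ be a real homogeneous polynomial on a vector space, with $F(e)\ne0$. Suppose that $z\mapsto F(y-ze)$ has only real roots for every $y$. Then its least root is a concave, positively homogeneous function of $y$.

**Proposition 3** *Let $\Psi>0$ and let $A$ be a real $n\times n$ matrix with $A^a\prec\Psi$. Then $\mathcal H[\det(A-z\Psi)]$ has only real roots. Its least root $\Lambda(A,\Psi)$ is continuous in $(A,\Psi)$ and has the following properties.*

(i) *For fixed $A^a$ and $\Psi$, it is concave and nondecreasing in $A^s$.*

(ii) *$\Lambda(A+t\Psi,\Psi)=\Lambda(A,\Psi)+t$, and $\Lambda(0,\Psi)=-\zeta_n$.*

(iii) *$A^s\ge\Lambda(A,\Psi)\Psi$.*

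**Proof** Multiplying on both sides by $\Psi^{-1/2}$, we may assume $\Psi=I$. Put $W=A^a$, so that $\|W\|\le1$. For symmetric $Y$ and real $\tau$ define

$$F(Y,\tau)=\exp(-\tfrac12\tau^2\partial_z^2)\det(Y+\tau W-zI)\big|_{z=0}.$$

This polynomial is homogeneous of degree $n$, and $F(I,0)=1$. The eigenvalues of $Y+\tau W$ have imaginary parts of modulus at most $|\tau|$. By de Bruijn's theorem, $z\mapsto F(Y-zI,\tau)$ has only real roots.

By Gårding's theorem its least root $\ell(Y,\tau)$ is concave and superadditive. We have $\Lambda(A,I)=\ell(A^s,1)$, while $\ell(Y,0)$ is the least eigenvalue of $Y$. This proves (i). Assertion (ii) is immediate. Continuity holds because the leading coefficient does not vanish.

For (iii), let $|u|=1$ and $Y=I-u\otimes u$. As $t\to\infty$,

$$t^{1-n}\mathcal H[\det(A+tY-zI)]\longrightarrow\langle Au,u\rangle-z.$$

Thus one root tends to $\langle Au,u\rangle$. By (i), all the roots are at least $\Lambda(A,I)$. $\square$

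## 3 An elliptic equation in divergence form

In this section $a:\mathbb R^n\to\mathbb R^n$ is smooth and monotone. The function $\psi$ is smooth, and $\Psi=D^2\psi$ satisfies

$$\Psi(x)>0,\qquad(Da(x))^a\prec\Psi(x)\qquad(x\in\mathbb R^n).\tag{3}$$

For symmetric $\Phi$ put

$$\lambda(x,\Phi)=\Lambda(\Phi-Da(x),\Psi(x)),\qquad p(x,\Phi)=\mathcal H[\det(\Phi-Da(x)-z\Psi(x))]\big|_{z=0}.$$

The last polynomial is positive to the left of its least root. Together with Proposition 3(iii), this gives

$$\lambda(x,\Phi)\ge0\quad\Longrightarrow\quad p(x,\Phi)\ge0\ \text{ and }\ \Phi\ge(Da(x))^s\ge0.\tag{4}$$

The integral of the Jacobian determinant of a Lipschitz map over a ball $D$ depends only on the boundary values of the map. Apply this to $\nabla v-a-z\nabla\psi$, and then apply $\mathcal H$. We obtain

$$\int_Dp(x,D^2v)\,dx=\int_Dp(x,D^2w)\,dx\tag{5}$$

whenever $v,w\in C^{1,1}$ agree near $\partial D$.

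A convex function $v$ is a *subsolution* on an open set $V$ if $\lambda(x,D^2\varphi(x))\ge0$ whenever $\varphi\in C^2$ and $v-\varphi$ has a local maximum at $x\in V$. It is a *solution* if, in addition, $\lambda(x,D^2\varphi(x))\le0$ at local minima. These are the usual viscosity notions [6].

To use (5) for such functions, we first need estimates which are uniform over unbounded Hessians.

**Lemma 4** *Let $K\subset\mathbb R^n$ be compact. For $\Phi\ge0$ put $N=(I+\Phi)^{-1}$.*

(i) *The function $\arctan\lambda(x,\Phi)$ is uniformly continuous in the variables $(x,N)$, for $x\in K$.*

(ii) *There is a constant $C$ such that $|p(x,\Phi)|\le C|\lambda(x,\Phi)|\det(I+\Phi)$ whenever $x\in K$ and $|\lambda(x,\Phi)|\le1$.*

**Proof** Multiplication by $\det N$ turns the polynomial defining $\lambda$ into

$$Q_{x,N}(z)=\mathcal H\big[\det\big(I-N^{1/2}(I+Da(x)+z\Psi(x))N^{1/2}\big)\big].$$

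Its coefficients are continuous on the compact set $K\times\{0\le N\le I\}$. It is never the zero polynomial there, since the matrix in the determinant has positive definite symmetric part when $z$ is very negative.

Let $(x_j,N_j)\to(x,N)$ with $N_j>0$. The roots of $Q_{x_j,N_j}$ are real and at least $\min_K\lambda(\cdot,0)$. By Hurwitz's theorem their minimum tends to the least root of $Q_{x,N}$, or to $+\infty$ if this polynomial is constant. So $\arctan\lambda$ extends continuously to the compact set, which proves (i).

For (ii), note that $p=Q_{x,N}(0)\det(I+\Phi)$, that $Q_{x,N}(\lambda)=0$, and that the coefficients of $Q_{x,N}$ are bounded. $\square$

For a convex Lipschitz function $v$ on $\mathbb R^n$, let

$$v_t(x)=\min_y\Big\{v(y)+\frac{|x-y|^2}{2t}\Big\}$$

be its Moreau envelope. It is convex, with $0\le D^2v_t\le I/t$ and $\operatorname{Lip}v_t\le\operatorname{Lip}v$. The minimizer lies within $t\operatorname{Lip}v$ of $x$.

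**Lemma 5** *Let $v$ be convex and Lipschitz on $\mathbb R^n$ and a subsolution on $V$. For every compact $D\subset V$,*

$$\liminf_{t\downarrow0}\int_Dp(x,D^2v_t)\,dx\ge0.$$

*If $v$ is a solution on $V$, the integral tends to $0$.*

**Proof** Here $o(1)$ denotes a quantity which depends only on $t$ and tends to $0$ with it. By Alexandrov's theorem, $v$ has a second order expansion, with Hessian $\Phi(y)$, at almost every $y$. At such points of $V$ we have $\lambda(y,\Phi(y))\ge0$. The distributional Hessian of $v$ dominates $\Phi(y)\,dy$.

Let $w$ be a mollification of $v$ at a scale $r\le t$. Fix $x\in D$, and let $y$ be the minimizer defining $w_t(x)$. By Lemma 4(i), $\lambda(x,\Phi(y'))\ge-o(1)$ for almost all $y'$ within $r$ of $y$. Concavity and monotonicity of $\lambda$ give

$$\lambda(x,G)\ge-o(1),\qquad G=D^2w(y).$$

Now $D^2w_t(x)=G(I+tG)^{-1}$, and a computation with eigenvalues shows that

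$$\|(I+G(I+tG)^{-1})^{-1}-(I+G)^{-1}\|\le t.$$

A second use of Lemma 4(i) yields $\lambda(x,D^2w_t(x))\ge-o(1)$, uniformly in $r$.

As $r\to0$, the bounded Hessians $D^2w_t$ converge weakly in $L^2(D)$ to $D^2v_t$. The last inequality defines a closed convex subset of $L^2(D)$, so it passes to the limit:

$$\lambda(x,D^2v_t(x))\ge-o(1)\quad\text{a.e. in }D.\tag{6}$$

Suppose now that $v$ is a solution. Let $v_t$ have a second order expansion at $x\in D$, and let $y$ be the minimizer defining $v_t(x)$. For all $u$,

$$v(y+u)-v(y)\ge v_t(x+u)-v_t(x).$$

Hence, for every $\eta>0$, a quadratic with Hessian $D^2v_t(x)-\eta I$ touches $v$ from below at $y$. It follows that $\lambda(y,D^2v_t(x))\le0$. By Lemma 4(i),

$$\lambda(x,D^2v_t(x))\le o(1)\quad\text{a.e. in }D.\tag{7}$$

Finally, $\int_D\det(I+D^2v_t)$ is the volume of the image of $D$ under the injective map $x\mapsto x+\nabla v_t(x)$. It is bounded independently of $t$. Both assertions follow from (4), (6), (7) and Lemma 4(ii). $\square$

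## 4 A sufficient condition for approximate integration

The next theorem is the main step. Its bound does not depend on the size of the field being integrated.

**Theorem 6** *Let $a=s+\nabla g$ be monotone on $\mathbb R^n$, where $s$ is a smooth compactly supported field and $g$ is smooth, convex and radial. Let $\psi$ be smooth and $L$-Lipschitz, and assume (3). Then there is a convex $f:\mathbb R^n\to\mathbb R$ such that $\partial f-a$ is monotone and*

$$\|\partial f-a\|\le\zeta_nL.$$

**Proof** Fix a ball $K=\overline B_{r_0}$ containing $\operatorname{supp}s$ in its interior, and let $R>r_0$.

*Step 1: There is a Lipschitz solution $f$ on $B_R$ with $f=g$ on $\partial B_R$.*

Let $c$ be the value of $g$ on $\partial B_R$. Let $f$ be the supremum of the continuous convex functions $v\le c$ on $\overline B_R$ which are subsolutions on $B_R$. By Proposition 3, this family contains $c+C(|x|^2-R^2)$ for large $C$. Hence $f$ is convex and equals $c$ on the boundary. For $x\in B_R$ and $q\in\partial f(x)$,

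$$(R-|x|)|q|\le c-f(x)\le2CR(R-|x|),$$

so $f$ is Lipschitz.

Perron's argument [6, Lemmas 4.2 and 4.4] shows that $f$ is a solution. Indeed, a supremum of subsolutions is a subsolution. Suppose that $\varphi$ touches $f$ from below at $x$ and $\lambda(x,D^2\varphi(x))>0$. Near $x$, replace $f$ by $\max\{f,\varphi+\eta'-\eta|\cdot-x|^2\}$, with $0<\eta'\ll\eta\ll1$. The new function is a subsolution, and it is convex by (4). It has the same boundary values, so it is at most $c$. It exceeds $f$ at $x$, a contradiction.

By (4), $D^2f\ge(Da)^s$ in distributions. Mollification shows that $\nabla f-a$ is monotone on the set of differentiability points of $f$. Taking limits and convex hulls, $S_R:=\partial f-a$ is monotone on $B_R$.

*Step 2: The function $u=f-g$ satisfies*

$$\max_K(u-\zeta_n\psi)\ge\min_{\partial B_R}(u-\zeta_n\psi).\tag{8}$$

Otherwise there are $\xi>\zeta_n$ and $c'\in\mathbb R$ such that $w=g+\xi\psi+c'$ satisfies $w>f$ on $K$ and $w<f$ on $\partial B_R$. Outside $\operatorname{supp}s$ we have $\lambda(x,D^2w)=\xi-\zeta_n>0$. Hence $v=\max\{f,w\}$ is a subsolution on $B_R\setminus\operatorname{supp}s$.

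Choose a concentric closed ball $D$, with $K\subset D\subset B_R$, such that $v=f$ near $\partial D$. Extend $f$ and $v$ to convex Lipschitz functions on $\mathbb R^n$. For small $t$ their envelopes agree near $\partial D$. By (5) and Lemma 5,

$$\int_Dp(x,D^2v_t)\,dx=\int_Dp(x,D^2f_t)\,dx\longrightarrow0.\tag{9}$$

By Lemma 5 again, the contribution of $D\setminus\operatorname{int}K$ to the left side has nonnegative lower limit. On $K$, the Hessians $D^2v_t$ converge uniformly to $D^2w$. Since $s$ vanishes near $\partial K$,

$$\int_K\det(D^2w-Da-z\Psi)=\int_K\det\big((\xi-z)\Psi-Ds\big)=(\xi-z)^n\int_K\det\Psi.$$

Applying $\mathcal H$ and putting $z=0$, we get

$$\int_Kp(x,D^2w)\,dx=He_n(\xi)\int_K\det\Psi>0.$$

This contradicts (9).

*Step 3: The limit $R\to\infty$.*

Put $C_0=2r_0\sup|s|$. Integrating along a segment and using the monotonicity of $S_R$, we find

$$u(x')-u(x)\ge\langle q,x'-x\rangle-C_0\qquad(q\in S_R(x),\ x'\in\overline B_R).\tag{10}$$

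Choose $x'\in\partial B_R$ in the direction of $q$ from $x$. Since $u(x')=0$,

$$(R-|x|)|q|\le C_0-u(x).\tag{11}$$

By (8), some $x_R\in K$ satisfies $u(x_R)\ge-\zeta_nL(R+r_0)$. By (11), the sets $S_R(x_R)$ remain bounded as $R\to\infty$. Then (10) gives $u(x)\ge-\zeta_nLR-O(1)$, uniformly on bounded sets. A second use of (11) bounds $S_R$ by $\zeta_nL+O(1/R)$ on bounded sets.

After subtracting constants, a subsequence of the solutions therefore converges locally uniformly on $\mathbb R^n$. The limit $f$ satisfies $D^2f\ge(Da)^s$ in distributions and $|\nabla f-a|\le\zeta_nL$ almost everywhere. These two properties give the conclusion. $\square$

The form required of $a$ can always be arranged.

**Lemma 7** *Let $b$ be smooth with $\|b\|\le1$ and $Db\in\mathcal C_\kappa$ everywhere. Given $R,\eta>0$, there is a field $a=s+\nabla g$, with $s$ and $g$ as in Theorem 6, such that $a=b$ on $B_R$, $\|a\|\le1+2\eta$ and $Da\in\mathcal C_\kappa$ everywhere.*

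**Proof** Write $r=|x|$. Let $\theta(r)$ be smooth and nondecreasing, equal to $0$ for $r\le R$ and to $1$ for $r\ge R+1$. Given $\sigma>0$, choose a smooth nonincreasing $\chi(r)$, equal to $1$ for $r\le R+1$ and to $0$ for large $r$, with $r|\chi'|\le\sigma^2\eta^2$. This is possible because $\int^\infty dr/r$ diverges. Put

$$s=\chi b,\qquad g'(r)=\eta\theta+(1+\eta)(1-\chi).$$

Then $g$ is convex and $|a|\le\chi+g'\le1+2\eta$. With $e=x/r$,

$$Da=\chi Db+B,\qquad B=D^2g+\chi'\,b\otimes e.$$

It suffices to show that $B\in\mathcal C_\kappa$ where $\chi'\ne0$. Let $b_\perp$ be the component of $b$ orthogonal to $e$. Then $B=B_0+\chi'b_\perp\otimes e$, where $B_0$ is symmetric and

$$B_0\ge G:=\eta|\chi'|\,e\otimes e+\frac\eta r(I-e\otimes e).$$

Moreover $\|G^{-1/2}(\chi'b_\perp\otimes e)G^{-1/2}\|\le\sqrt{r|\chi'|}/\eta\le\sigma$. Thus $B^s\ge(1-\sigma)G$ and $B^a\prec\sigma G$. It remains to take $\sigma\le\kappa(1-\sigma)$. $\square$

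## 5 Main results

**THEOREM A** *Let $k\ge3$ and suppose that $\alpha:=\zeta_n\tan(\pi/k)<1$. Let $T$ be a $k$-cyclically monotone operator on Euclidean $\mathbb R^n$, with nonempty convex domain and $\|T\|<\infty$. Then there are a convex function $f:\mathbb R^n\to\mathbb R$ and everywhere defined maximal monotone operators $T'\supset T$ and $S$ such that*

$$\partial f=T'+S,\qquad\|S\|\le\frac{\alpha}{1-\alpha}\|T\|.\tag{12}$$

*In particular $d(T)\le\alpha\|T\|/(1-\alpha)$. If $U=\operatorname{dom}T$ is open and $T$ is maximal monotone on $U$, then $\partial f=T+S$ on $U$.*

**THEOREM B** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $k\ge2$,*

$$c\min\Big\{1,\frac{\sqrt n}{k}\Big\}\le\Delta(n,k)\le\min\Big\{1,\frac{21\sqrt n}{k}\Big\}.$$

*In the plane, $k\,\Delta(2,k)\to\pi$ as $k\to\infty$.*

**THEOREM C** *A Banach space $X$ satisfies $\Delta(X,k)\to0$ as $k\to\infty$ if, and only if, it is finite dimensional. If $\dim X=n$, then $\Delta(X,k)\le21n/k$. If $\dim X=\infty$, then for every $k\ge2$ there is an everywhere defined $k$-cyclically monotone operator $T$ with $\|T\|\le1$ and $d(T)\ge c'$, where $c'>0$ is an absolute constant.*

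**Proof of Theorem A** We may assume $\|T\|=1$. Put $\kappa=\tan(\pi/k)$.

*Step 1: Reduction to smooth fields.* Lemma 2 gives everywhere defined $k$-cyclically monotone extensions $T_j$ with $\|T_j\|\le1+1/j$. Let $b_j$ be a mollification of $T_j$ at scale $1/j$. Condition (1) is preserved by averaging translates, so Lemma 1 gives $Db_j\in\mathcal C_\kappa$. The monotonicity of $T_j$ gives

$$\langle b_j(y)-x^*,y-x\rangle\ge-3/j\qquad(x^*\in T(x),\ y\in\mathbb R^n).\tag{13}$$

After scaling, Lemma 7 provides fields $a_j=s_j+\nabla g_j$ which equal $b_j$ on $B_j$ and satisfy $Da_j\in\mathcal C_\kappa$ and $\|a_j\|\le M_j$, where $M_j\to1$.

*Step 2: The choice of $\psi$.* Fix $j$. Call a function $h$ on $\mathbb R^n$ admissible if it is smooth and Lipschitz, $D^2h>0$ everywhere, and $D^2h\ge(Da_j)^s$ on $\operatorname{supp}s_j$. A large multiple of $h_0=\sqrt{1+|x|^2}$ is admissible. So the infimum $\beta$ of the admissible Lipschitz constants is finite.

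If $h$ is admissible, then $\psi=\kappa h$ satisfies (3), because $(Da_j)^a$ vanishes outside $\operatorname{supp}s_j$. Theorem 6 gives a convex $f$ with

$$D^2f\ge(Da_j)^s,\qquad\|\partial f-a_j\|\le\alpha\operatorname{Lip}h.$$

For every $\eta>0$, a sufficiently fine mollification of $f$, increased by $\eta h_0$, is again admissible. Hence $\beta\le M_j+\alpha\beta$, that is, $\beta\le M_j/(1-\alpha)$. We obtain a convex $f_j$ for which $S_j=\partial f_j-a_j$ is monotone and

$$\|S_j\|\le\frac{\alpha M_j}{1-\alpha}+\frac1j.$$

The operator $S_j$ is maximal, since it is upper semicontinuous with nonempty compact convex values on $\mathbb R^n$.

*Step 3: Passage to the limit.* Along a subsequence, $f_j-f_j(0)$ converges locally uniformly to a convex $f$, while $a_j$ and $S_j$ converge graphically to maximal monotone operators $T'$ and $S$. The bound in (12) follows. By (13) and maximality, $T\subset T'$.

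If $f$ is differentiable at $x$, passing to the limit in $\partial f_j(x)=a_j(x)+S_j(x)$ gives $\nabla f(x)\in(T'+S)(x)$. The operator $T'+S$ has closed graph and convex values, so it contains $\partial f$. Being monotone, it equals $\partial f$. Finally, if $T$ is maximal monotone on $U$, then $T'=T$ on $U$. $\square$

**Proof of Theorem B** The upper bound is trivial for $k=2$. For $k\ge3$ we have $\Delta(n,k)\le2\alpha$: use Theorem A if $\alpha\le\frac12$, and $\Delta\le1$ otherwise. Since $\tan(\pi/k)\le3\sqrt3/k$, we get $2\alpha\le21\sqrt n/k$.

The lower bounds are Propositions 8 and 9 below. As $\zeta_2=1$, Proposition 8 and Theorem A give, for $k\ge5$,

$$\sin(\pi/k)\le\Delta(2,k)\le\frac{\tan(\pi/k)}{1-\tan(\pi/k)}.$$

This proves the last assertion. $\square$

**Proof of Theorem C** If $\dim X=n$, John's theorem gives a Euclidean norm within a factor $\sqrt n$ of the norm of $X$, and Theorem B applies. For $n=1$, monotone operators are cyclically monotone.

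Let $\dim X=\infty$ and $n=k^2+2$. By Dvoretzky's theorem, some $n$-dimensional subspace $E$ carries a Euclidean norm with $\|x\|\le|x|\le2\|x\|$. Take the operator of Proposition 9 on $E$. Its defect is at least $1/8000$.

Extend its values to functionals on $X$ of norm at most $2$. Lemma 2 then gives an everywhere defined $k$-cyclically monotone extension $\widetilde T$ with $\|\widetilde T\|\le3$. Restricting potentials and subgradients to $E$ shows that $d(\widetilde T)\ge1/8000$. The operator $\widetilde T/3$ has the required properties. $\square$

**Remarks**

1. Under the assumptions of Theorem A, every cycle, however long, satisfies
$$\sum_i\langle x_i^*,x_{i+1}-x_i\rangle\le\frac{\alpha\|T\|}{1-\alpha}\sum_i|x_{i+1}-x_i|.$$
This is inequality (21) of [7], with an explicit tolerance and no restriction on the position of the points.

2. Convexity of the domain is used only in Lemma 2. We do not know whether a bound tending to $0$ with $k$ holds in $\mathbb R^n$ for arbitrary domains. The best constant for $n\ge3$ is also left open.

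## 6 Examples of operators far from subdifferentials

**Proposition 8** *For every $k\ge2$ we have $\Delta(2,k)\ge\sin(\pi/k)$.*

**Proof** Let $T$ be the rotation by $\pi/k$, restricted to the unit disc. It is $k$-cyclically monotone ([1], [2]). Suppose that a convex $f$ has, at each point $x$ of the disc, a subgradient within $\varepsilon$ of $Tx$. Along a circle of radius $r<1$, its derivative with respect to arc length is almost everywhere at least $r\sin(\pi/k)-\varepsilon$. This derivative has integral zero. Let $r\to1$. $\square$

In higher dimension we let one direction interact with many others, each at its own scale.

**Proposition 9** *Let $n\ge3$ and $k\ge2$. There is a $k$-cyclically monotone operator $T$ on Euclidean $\mathbb R^n$, with convex domain and $\|T\|\le1$, such that*

$$d(T)\ge\frac1{8000}\min\Big\{1,\frac{\sqrt{n-2}}k\Big\}.$$

**Proof** Put

$$m=n-2,\qquad\delta=\frac1{100}\min\Big\{1,\frac{\sqrt m}k\Big\},\qquad\varepsilon=\frac\delta{40}.$$

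We write $v=(x,y)\in\mathbb R\times\mathbb R^m$, with coordinate vectors $e_0,\dots,e_m$. For $1\le j\le m$ let $r_j=\varepsilon2^{-j}$ and $\ell_j=r_j/\sqrt m$, and let $\ell_0=r_m/2$. Consider the lattice $\mathcal L=\prod_{j=0}^m\ell_j\mathbb Z$.

*Step 1: A perturbation of the identity.*

Let $\omega$ be the even $2$-periodic function with $\omega(0)=0$ and $\omega'(t)=4\operatorname{dist}(t,\mathbb Z)$ on $[0,1]$. Then $\omega(1)=1$ and $\omega'(t+1)=-\omega'(t)$. The function $\omega'$ is $4$-Lipschitz, is bounded by $2$, and vanishes on $\mathbb Z$.

Let $Y$ be the set of $y\in\mathbb R^m$ such that $y_j\in\ell_j\mathbb Z$ for all but at most one $j$. On $\mathbb R\times Y$ define

$$w_0(x,y)=\frac\delta m\sum_{j=1}^mr_j\cos(\pi y_j/\ell_j)\,\omega'(x/r_j).$$

For $y,y'\in Y$ we have

$$\sum_jr_j\big|\cos(\pi y_j/\ell_j)-\cos(\pi y'_j/\ell_j)\big|\le(2\pi+4)\sqrt m\,|y-y'|.$$

Indeed, at most two indices involve a coordinate outside the lattice, and each contributes at most $\pi\sqrt m\,|y-y'|$. Among the other indices, let $j$ be the first with $y_j\ne y_j'$. Then $|y-y'|\ge\ell_j$, and these indices contribute at most $\sum_{i\ge j}2r_i\le4r_j$.

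It follows that $w_0$ is $1$-Lipschitz for the metric $4\delta|x-x'|+21\delta m^{-1/2}|y-y'|$. Also $|w_0|\le\varepsilon$. McShane's extension, followed by truncation, extends $w_0$ to $\mathbb R^{m+1}$ with both properties.

Let $c_j:\mathbb R\to\mathbb R$ equal $i\ell_j$ on $[(i-\frac14)\ell_j,(i+\frac14)\ell_j]$ for each integer $i$, and be affine with slope $2$ between these intervals. Put

$$w(v)=w_0(c_0(x),c_1(y_1),\dots,c_m(y_m)),\qquad a(v)=v+w(v)e_0.$$

Then $|w(v)-w(v')|\le8\delta|x-x'|+42\delta m^{-1/2}|y-y'|$.

Consider a cycle $v^i=(x^i,y^i)$ of $k$ points, with increments $u^i=v^{i+1}-v^i$. Comparison with the integral of $w(\cdot,y^1)$ gives

$$\sum_iw(x^i,y^1)(x^{i+1}-x^i)\le4\delta\sum_i|u^i|^2.$$

Replacing $y^1$ by $y^i$ changes this sum by at most

$$42\delta m^{-1/2}\sum_i|y^{i+1}-y^i|\sum_i|x^{i+1}-x^i|\le21\delta km^{-1/2}\sum_i|u^i|^2.$$

Since $\sum_i\langle v^i,u^i\rangle=-\frac12\sum_i|u^i|^2$, the choice of $\delta$ yields

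$$\sum_i\langle a(v^i),u^i\rangle\le-\tfrac14\sum_i|u^i|^2.\tag{14}$$

*Step 2: A direction of excess convexity at each lattice point.*

For $v\in\mathcal L$ put $t_j=x/r_j-y_j/\ell_j$. If some $t_j$ is an odd integer, choose one such $j$ and set $e=e(v)=\ell_je_j$. Otherwise set $e=\ell_0e_0$. We call $[v-e,v+e]$ the *bar* of $v$, and write

$$\mathsf D h(v)=h(v+e)+h(v-e)-2h(v),\qquad\Gamma(v)=\int_0^1\langle a(v+te)-a(v-te),e\rangle\,dt.$$

Define on $\mathcal L$

$$P=\frac\delta m\sum_jr_j^2\,\omega(t_j),\qquad U=P-\frac\delta{2m}\sum_jr_j^2\operatorname{dist}(t_j,2\mathbb Z)^2.$$

Then $U(0)=0$ and $|U|\le\varepsilon$. We claim that

$$\Gamma(v)=\mathsf DU(v)+(1+\delta)|e|^2\qquad(v\in\mathcal L).\tag{15}$$

Suppose first that $e=\ell_0e_0$. On the line of the bar, $w_0$ is the $x$-derivative of the formula for $P$, and it is affine on each lattice edge. By symmetry, composition with $c_0$ does not change its integral over an edge. Hence $\Gamma=|e|^2+\mathsf DP$. No $t_j$ takes an odd integer value in the interior of the bar. So each function $r_j^2\operatorname{dist}(t_j,2\mathbb Z)^2$ is quadratic on the bar, with second difference $2|e|^2$. Thus $\mathsf DU=\mathsf DP-\delta|e|^2$, and (15) holds.

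Suppose next that $e=\ell_je_j$ with $j\ge1$. Then $x/r_j$ is an integer, so $\omega'(x/r_j)=0$ and $w$ is constant near the bar. Hence $\Gamma=|e|^2$. The $j$-th term of $U$ equals $\delta r_j^2/(2m)$ at $v$ and vanishes at $v\pm e$, while the other terms do not change. Thus $\mathsf DU=-\delta r_j^2/m=-\delta|e|^2$, and (15) holds again.

*Step 3: An oscillating function along the bars.*

Let $B$ be the closed unit ball of $\mathbb R^{m+1}$. We construct a smooth $\varphi$, with $|\nabla\varphi|\le\varepsilon$, such that

$$\int_{-1}^1(1-|t|)\,\big|\langle D^2\varphi(v+te)e,e\rangle\big|\,dt\ge(1-\varepsilon)\Gamma(v)\qquad(v\in\mathcal L\cap B),\tag{16}$$

and such that every cycle of $k$ points satisfies

$$\sum_i\langle a(v^i),u^i\rangle+\sum_i\big|\varphi(v^{i+1})-\varphi(v^i)-\langle\nabla\varphi(v^i),u^i\rangle\big|\le0.\tag{17}$$

Near each bar, $w$ is either constant or a piecewise affine function of $x$ alone. After removing finitely many points, the union of the bars of $\mathcal L\cap B$ therefore splits into disjoint open segments. Near each of them $a$ is affine, with a positive definite diagonal derivative. Note also that

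$$\Gamma(v)=\int_{-1}^1(1-|t|)\langle Da(v+te)e,e\rangle\,dt>0.$$

In each open segment choose a compact subsegment $J$, so large that the subsegments carry more than the fraction $1-\varepsilon/3$ of each of these integrals. Choose disjoint open convex neighborhoods $V_J$ on which $Da$ is a constant matrix $A_J$. Choose smooth cutoffs $0\le\chi_J\le1$, compactly supported in $V_J$ and equal to $1$ near $J$. Let $e_J$ be the coordinate vector parallel to $J$.

Take a smooth periodic function $\gamma$ with $\sup|\gamma''|<1$, such that the mean of $|\gamma''|$ exceeds $1-\varepsilon/3$. For large $\nu$ put

$$\varphi(v)=\nu^{-2}\sum_J\chi_J(v)\,\langle A_Je_J,e_J\rangle\,\gamma(\nu\langle v,e_J\rangle).$$

Then $\nabla\varphi=O(1/\nu)$, and on $V_J$

$$D^2\varphi=\chi_J\,\langle A_Je_J,e_J\rangle\,\gamma''(\nu\langle v,e_J\rangle)\,e_J\otimes e_J+O(1/\nu).$$

For large $\nu$ this gives (16), by averaging, and $-A_J\le D^2\varphi\le A_J$ on $V_J$.

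To prove (17), choose $\rho>0$, independent of $\nu$, such that each $V_J$ contains the $\rho$-neighborhood of $\operatorname{supp}\chi_J$. Let $l=\sum_i|u^i|$. There are three cases.

- If $l\ge\rho$, then by (14) the left side of (17) is at most $-l^2/(4k)+2l\sup|\nabla\varphi|$. This is negative for large $\nu$.
- If no vertex lies in any $\operatorname{supp}\chi_J$, the second sum vanishes and (14) applies.
- If $l<\rho$ and a vertex lies in $\operatorname{supp}\chi_J$, the whole cycle lies in $V_J$. The first sum equals $-\frac12\sum_i\langle A_Ju^i,u^i\rangle$. By Taylor's formula the second is at most $\frac12\sum_i\langle A_Ju^i,u^i\rangle$.

*Step 4: The operator.*

On the convex set $B\times\mathbb R\subset\mathbb R^n$ define

$$T_0(v,z)=\big\{(a(v)+t\nabla\varphi(v),\,-t):\ t\in\partial|\cdot|(\varphi(v)-z)\big\}.$$

Then $\|T_0\|\le2$. For a cycle $(v^i,z^i)$ with parameters $t^i$, put $\sigma^i=\varphi(v^i)-z^i$. The sum in (1) is at most the left side of (17) plus $\sum_it^i(\sigma^{i+1}-\sigma^i)$. The latter sum is nonpositive because $t^i\in\partial|\cdot|(\sigma^i)$. So $T_0$ is $k$-cyclically monotone.

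Suppose that $d(T_0)<\varepsilon$, and let $F$ be a convex function witnessing this. Put $h(v)=F(v,\varphi(v))$ on $B$, normalized by $h(0)=0$. At the point $(v,\varphi(v))$ both values $t=\pm1$ occur in $T_0$. By convexity of $\partial F(v,\varphi(v))$, for every $|t|\le1-\varepsilon$ this set contains a vector $(q,-t)$ with $|q-v|\le3\varepsilon$.

Such a $q$ is a subgradient at $v$ of $h+t\varphi$ on $B$. Hence all these functions are convex. Taking $t=0$ and integrating along rays gives

$$h(v)\le\tfrac12|v|^2+3\varepsilon\qquad(v\in B).\tag{18}$$

Taking $t=\pm(1-\varepsilon)$ shows that, along any segment in the interior of $B$, the measure $h''$ dominates $(1-\varepsilon)|\varphi''|$. By (16), $\mathsf Dh(v)\ge(1-\varepsilon)^2\Gamma(v)$ whenever the bar of $v$ lies in the interior of $B$. For such $v$, identity (15) shows that

$$G=(1-\varepsilon)^{-2}h-U-\tfrac12(1+\tfrac\delta2)|\cdot|^2$$

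satisfies $\mathsf DG(v)\ge\frac\delta2|e|^2>0$.

The maximum of $G$ on the finite set $\mathcal L\cap B$ is therefore attained at a point whose bar is not in the interior of $B$. Such a point has $|v|\ge1-\varepsilon$. By (18),

$$0=G(0)\le G(v)\le\frac{\frac12+3\varepsilon}{(1-\varepsilon)^2}+\varepsilon-\tfrac12(1+\tfrac\delta2)(1-\varepsilon)^2\le8\varepsilon-\frac\delta4<0.$$

This contradiction proves that $d(T_0)\ge\varepsilon$. The operator $T=T_0/2$ satisfies $\|T\|\le1$ and $d(T)\ge\delta/80$. $\square$
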